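# Autoregressive and Plain HMMs Have the Same State Exponent for Almost Every Stable Switching Linear System with an Injective Emission Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive hidden Markov models (ARHMMs) are used as tractable substitutes for switching linear dynamical systems (SLDSs). Lee, Warrington, Glaser and Linderman showed that one low-rank autoregression approximates a stable linear system exponentially well in the lag, and asked whether their switching model, SALT, likewise approximates an SLDS. We determine how many discrete states this takes. Consider an SLDS with at least two modes, a $D$-dimensional latent state, nonsingular Gaussian noise, shared emissions of full column rank, and dynamics that are stable under arbitrary switching. For almost every such system, any ARHMM with $M$ states loses at least $\exp(-O(M^{1/D}\log^5M))$ nats of log-likelihood per step, whatever its lag and rank. A Gaussian HMM with no autoregression achieves $\exp(-\Omega(M^{1/D}))$. Both classes therefore need $(\log\frac1\varepsilon)^{D-o(1)}$ states to reach loss $\varepsilon$ as $\varepsilon\to0$. We also give explicit systems that obey the lower bound in every dimension.

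## 1 Introduction

Many time series are described well by a linear system whose dynamics change with a hidden mode. Exact inference in such an SLDS involves exponentially many mode paths [2]. An ARHMM has no continuous latent state, so its likelihood can be computed exactly. It is useful to know how large an ARHMM must be to replace an SLDS.

Lee et al. [1] answer this question for a single mode. Their Proposition 1 approximates the steady-state Kalman predictor by one autoregression of Tucker rank $D$, with error that decays exponentially in the lag. They hypothesize that switching autoregressive low-rank tensor (SALT) models can similarly approximate switching systems. They identify instability and post-switch transients as possible obstacles, and test the hypothesis numerically.

We show how far their proposition extends. Take almost any stable SLDS with two or more modes and an injective emission matrix. No fixed number of states drives the loss to zero, even with unlimited lag and rank. As the number of states $M$ grows, the best loss is $\exp(-M^{1/D+o(1)})$, and a model with no autoregressive terms attains this rate. Thus autoregression reduces the required number of states to one when there is a single mode, but generically leaves the exponent $D$ unchanged when there are two.

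## 2 Background

**Notation.** We write $\mathcal N(\cdot\,;m,\Sigma)$ for a Gaussian density and $|\cdot|$ for the Euclidean norm. The norm of a polynomial is that of its coefficient vector. For a multi-index, $|\alpha|$ is its total degree. Constants $c,c'>0$ and those in $O(\cdot)$ may depend on the system, but not on the time, the number of states, or the approximating model.

**Switching linear dynamical systems.** The mode $s_t\in\{0,\dots,H-1\}$ is a Markov chain with transition matrix $P$. Starting from $s_0=0$ and $x_0=0$,

$$x_t\sim\mathcal N(A_{s_t}x_{t-1}+b_{s_t},\,Q_{s_t}),\qquad y_t\sim\mathcal N(Cx_t+d,\,R),$$

where $x_t\in\mathbb R^D$, $y_t\in\mathbb R^N$, and $Q_h,R\succ0$. This is the single-subspace SLDS used in [1].

We call the system *stable* if the norms of all products $A_{h_1}\cdots A_{h_t}$ decay at a common exponential rate. For example, this holds if every $\|A_h\|<1$. Given the modes, $x_t$ is then Gaussian with bounded mean and covariance. Hence, for some $\gamma>0$,

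$$\sup_t\mathbb E\,e^{\gamma|x_t|^2}<\infty.\tag{1}$$

Let $\theta$ list the off-diagonal entries of $P$, the entries of the $A_h$ and $b_h$, and the upper triangles of the $Q_h$. "Almost every" refers to Lebesgue measure on $\theta$.

**Autoregressive mixtures.** An *autoregressive mixture* with $M$ components has predictive densities

$$q(y_t\mid y_{<t})=\sum_{i=1}^M\pi_{t,i}(y_{<t})\,\mathcal N\big(y_t;\,m_{t,i}(y_{<t}),\,\Sigma_{t,i}\big).\tag{2}$$

The means are affine functions of the whole past, the covariances are deterministic, and the weights are arbitrary measurable probability vectors. Every $M$-state ARHMM has this form, with the predicted state probabilities as weights. This includes SALT models of every lag and rank, and recurrent variants whose transitions depend on past observations.

**Loss.** If $p$ is the law of the SLDS, the excess negative log-likelihood per step is

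$$\mathcal E(q)=\limsup_{T\to\infty}\frac1T\,\mathrm{KL}\big(p(y_{1:T})\,\|\,q(y_{1:T})\big).$$

Let $\mathcal E_{\rm AR}(M)$, $\mathcal E_{\rm SALT}(M)$ and $\mathcal E_{\rm HMM}(M)$ be its infima over autoregressive mixtures, SALT models and Gaussian HMMs with at most $M$ components or states. A Gaussian HMM is a SALT model with zero tensors, so

$$\mathcal E_{\rm AR}(M)\le\mathcal E_{\rm SALT}(M)\le\mathcal E_{\rm HMM}(M).\tag{3}$$

## 3 The State Complexity of Switching Autoregressions

We bound the two ends of (3).

### 3.1 A Lower Bound for Every Lag and Rank

**Proposition 1 (Autoregressive Mixtures Need Many Components).** *Fix $H\ge2$, a matrix $C$ of rank $D$, a vector $d$, and $R\succ0$. For almost every $\theta$ that defines a stable SLDS, there is a constant $c$ such that*

$$\mathcal E_{\rm AR}(M)\ge\exp\big(-c\,M^{1/D}\log^5M\big)\qquad\text{for all }M\ge2.$$

*Proof sketch.* Appendix A contains the full proof. Let $k\asymp M^{1/D}$. Consider polynomials in a window of $O(\log k)$ observations that have degree at most $k$ in the last observation. A dimension count gives a subspace of half the dimension on which every component of (2) has conditional mean zero. An accurate model forces the SLDS nearly to satisfy the same identities.

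We then remove the influence of the observations before the window. This shows that a fixed matrix of SLDS moments has many tiny singular values. Its minors are integer polynomials in $\theta$, and one explicit system shows that some maximal minor is nonzero. A nonzero integer polynomial is rarely very small. ∎

### 3.2 A Matching Construction Without Autoregression

**Proposition 2 (Gaussian HMMs Approximate Stable SLDSs).** *For every stable SLDS, with no condition on $C$, there are $c,c'>0$ such that*

$$\mathcal E_{\rm HMM}(M)\le c'\exp\big(-c\,M^{1/D}\big)\qquad\text{for all }M\ge1.$$

*Proof sketch.* Appendix B contains the full proof. Restrict the latent state to a lattice of spacing $1/\rho$, and merge all points outside the ball of radius $\rho$. This leaves $O(\rho^{2D})$ states. Poisson summation bounds the cost of the lattice by $O(e^{-c\rho^2})$ per step, and (1) gives the same bound for the merging. ∎

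## 4 Related Work

**Autoregressive approximation of latent linear systems.** The closest work is [1], whose theorem concerns one mode and the predictive mean. We treat several modes and measure error by log-likelihood, the criterion in most of its experiments.

**Hardness of filtering.** Lerner and Parr [3] prove NP-hardness of inference in conditional linear Gaussian networks. Hazewinkel, Marcus and Sussmann [4] rule out exact finite-dimensional filters for the cubic sensor. Neither result gives an approximation rate for a fixed, typical system.

**Finite Gaussian mixtures.** Ma, Wu and Yang [5] show that one-dimensional sub-Gaussian location mixtures require $\Theta(\log\frac1\varepsilon)$ components in the worst case. Like them, we obtain a lower bound from the spectrum of a moment matrix. Their components have fixed means and a common variance. The components of (2) have different covariances and move with an unbounded past, which allows one of them to represent an entire Kalman predictor.

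**Finite-state prediction.** Marzen and Crutchfield [6] and Feng and Meng [7] bound the memory of finite-state predictors by quantizing the set of predictive distributions. An ARHMM produces a continuum of predictive distributions, so quantization does not bound its number of states.

**Discretized state space models.** Grid approximations to filters are classical [8], and approximation by finite HMMs is studied in [9, 10]. Proposition 2 combines the exponential accuracy of the trapezoidal rule [11] with Peikert's randomized Gaussian rounding [12]. Its role is to show that the exponent in Proposition 1 is sharp.

**Tools from number theory.** Appendix A follows the pattern of a transcendence proof [13]: an auxiliary polynomial, a zero estimate, and an arithmetic lower bound. Lemma 3 uses the idea of Bhargava's $p$-orderings [14], and inequality (9) is a real analogue of the lower bound on the Mahler measure.

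## 5 Results

We record the consequences for SALT and then give explicit systems.

### 5.1 The State Exponent Is the Latent Dimension

**Corollary.** *Under the hypotheses of Proposition 1, let $M(\varepsilon)$ be the least number of states that achieves loss at most $\varepsilon$, in any one of the three classes in (3). For almost every stable system and all small $\varepsilon$,*

$$c\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^5}\right)^{D}\le M(\varepsilon)\le c'\big(\log(1/\varepsilon)\big)^D.$$

*Proof.* Proposition 2 and (3) give the upper bound. Hence $\log M(\varepsilon)=O(\log\log\frac1\varepsilon)$, and substituting this into Proposition 1 gives the lower bound. ∎

For these systems, a SALT model with the true number of modes has a positive loss floor that is independent of lag and rank. Keeping the loss exponentially small in the lag $L$ requires $\Omega((L/\log^5L)^D)$ states.

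### 5.2 Explicit Systems

Switching a single bias is already enough. Let $\Pi$ cyclically permute the $D$ coordinates, let $P$ have positive rational entries, and set

$$x_t\sim\mathcal N\big(\tfrac23\Pi x_{t-1}+s_te_1,\ 2I\big),\qquad y_t\sim\mathcal N(x_t,I).\tag{4}$$

**Proposition 3 (Explicit Hard Systems).** *For every $D\ge1$, $H\ge2$ and such $P$, there is a constant $c$ for which system (4) satisfies $\mathcal E_{\rm AR}(M)\ge\exp(-c\,M^{1/D}\log^3M)$ for all $M\ge2$.*

Appendix A proves this together with Proposition 1. The switching may be arbitrarily slow, although $c$ depends on $P$.

## 6 Discussion

SALT can approximate every stable SLDS arbitrarily well. For almost every such system with at least two modes and injective emissions, however, it needs the same power of $\log\frac1\varepsilon$ in states as a plain HMM. Observation-dependent transitions, an extension suggested in [1], do not change this.

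The result is asymptotic for a fixed system. Autoregression may still give large constant-factor gains, particularly under slow switching, so there is no conflict with the experiments in [1]. We leave open the logarithmic gap between the bounds, the exponent when $C$ has rank below $D$, and the corresponding question for predictive means alone.

---

# Supplementary Materials

- **Appendix A:** Autoregressive Mixtures Need Many Components.
- **Appendix B:** Gaussian HMMs Approximate Stable SLDSs.

## A Autoregressive Mixtures Need Many Components

We prove Propositions 1 and 3. Since $\mathcal E_{\rm AR}$ is nonincreasing, we may assume that $M$ is large. By the chain rule, it suffices to bound the one-step loss

$$\varepsilon=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid y_{<t})\,\|\,q(\cdot\mid y_{<t})\big)$$

from below, uniformly over $q$ and over all large $t$.

### A.1 Setup

**Normalizing the emissions.** Put $\tilde R=(C^\top R^{-1}C)^{-1}$ and $\tilde y_t=\tilde RC^\top R^{-1}(y_t-d)$. Then $\tilde y_t$ is $x_t$ plus noise of covariance $\tilde R$. The residuals $y_t-d-C\tilde y_t$ are independent of the process $(s,x,\tilde y)$.

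Fix the past residuals and marginalize (2) to $\tilde y_t$. The result is again an autoregressive mixture, and marginalizing cannot increase the loss. The change of basis $x\mapsto\tilde R^{-1/2}x$ acts linearly and invertibly on $\theta$, so it preserves null sets. It also preserves stability. We may therefore assume $C=R=I$ and $d=0$.

**Scales.** Let $k$ be the least power of two with $(k/D)^D\ge6M$. Define

$$B=2\log_2k,\quad \ell=2DB+2,\quad n=(\ell+1)D,\quad j=nk,\quad K=nH(j+k+1),\quad \Lambda=k\log^3k.$$

For large $k$ we have $j+k<2^B$ and $K(\ell+\log K)=O(\Lambda)$. Call a quantity *moderate* if its absolute value is at most $e^{O(\Lambda)}$. In particular, the number of monomials of degree $O(K)$ in $O(n)$ variables is moderate.

**The window.** Take $t\ge\ell+2$ and shift the time index so that $t$ becomes $\ell+1$. From now on $x_0$ is the random state at the start of the window. Write

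$$u=y_0,\qquad v=(y_1,\dots,y_\ell),\qquad w=y_{\ell+1}.$$

By Markov's inequality and (1), there is a value of the observations before $u$ for which the conditional expected loss is at most $3\varepsilon$ and the conditional mean of $e^{\gamma|x_{-1}|^2}$ is $O(1)$. We condition on this value throughout. By stability, all $x_i$ and $y_i$ in the window are then uniformly sub-Gaussian.

**The moment matrix.** Let $\mathcal P$ be the space of polynomials $f(u,v,w)$ of degree at most $j$ in $(u,v)$ and at most $k$ in $w$. Write $f=\sum_\beta u^\beta f_\beta(v,w)$. For $F=(F_0,\dots,F_{H-1})\in\mathcal P^H$ and $|\alpha|\le K$, define

$$(\mathcal T_\theta F)_\alpha=\sum_{h,\beta}\partial_\xi^\beta\,\mathbb E\big[v^\alpha F_{h,\beta}(v,w)\mid x_0=\xi,\ s_1=h\big]\Big|_{\xi=0}.\tag{5}$$

The matrix $\mathcal T_\theta$ depends on neither $q$ nor the earlier observations.

Given $\xi$ and the modes, $(v,w)$ is Gaussian with mean affine in $\xi$. The coefficients of its mean and the entries of its covariance are integer polynomials in $\theta$. They have degree $O(\ell)$, and size $e^{O(\ell)}$ on bounded sets. By Isserlis' formula, a moment of order $O(K)$ is a sum of $K^{O(K)}$ products of $O(K)$ means and covariances.

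Summing over the $H^\ell$ mode paths shows that each conditional moment of order $O(K)$ is a polynomial in $\xi$ of degree $O(K)$ with moderate coefficients. It also shows that **the entries of $\mathcal T_\theta$ are integer polynomials in $\theta$ of degree $O(\Lambda)$, and are moderate on every bounded set of real $\theta$.**

### A.2 An Accurate Model Forces Many Approximate Identities

**Lemma 1.** *Put $\eta=(\varepsilon+e^{-ck^2})^{1/4}$ for a small enough constant $c$. There is a subspace $\mathcal Z\subset\mathcal P$ with $\dim\mathcal Z\ge\frac12\dim\mathcal P$ such that*

$$\big|\mathbb E[\chi(u)\,v^\alpha f(u,v,w)]\big|\le e^{O(\Lambda)}\eta\,|f|$$

*for all $f\in\mathcal Z$, all $|\alpha|\le K$, and all measurable $\chi$ with $|\chi|\le1$.*

*Proof.* For each component $i$ of (2), the integral $\int f\,\mathcal N(w;m_i(u,v),\Sigma_i)\,dw$ is a polynomial of degree at most $j+k$ in $n$ variables. Let $\mathcal Z$ be the set of $f$ for which all $M$ of these polynomials vanish. Its codimension is at most

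$$M\binom{n+j+k}{n}\le M\Big(1+\frac kj\Big)^n\binom{n+j}{n}\le eM\binom{n+j}{n}\le\frac12\binom{k+D}{D}\binom{n+j}{n}=\frac12\dim\mathcal P.$$

Let $\mathbb P$ be the true law of $(u,v,w)$. Let $\mathbb Q$ draw $(u,v)$ from the true law and $w$ from $q$. Pinsker's inequality gives $\|\mathbb P-\mathbb Q\|_1\le\sqrt{6\varepsilon}$.

At each $(u,v)$, delete the components with $|m_i(u,v)|^2+\operatorname{tr}\Sigma_i>4k^2$, and call the remaining measure $\mathbb Q'$. A Gaussian vector satisfies $\mathbb E|w|^4\le3(\mathbb E|w|^2)^2$. By the Paley–Zygmund inequality, each deleted component gives probability at least $3/16$ to $\{|w|>k\}$. The deleted mass is therefore at most

$$\tfrac{16}3\big(\mathbb P(|w|>k)+\sqrt{6\varepsilon}\big),$$

and so $\|\mathbb P-\mathbb Q'\|_1=O(\eta^2)$.

Every component separately integrates $X=\chi v^\alpha f$ to zero in $w$, so $\int X\,d\mathbb Q'=0$. Under both $\mathbb P$ and $\mathbb Q'$, coordinate moments of order $O(K)$ are at most $(kK)^{O(K)}$, which is moderate. By Cauchy–Schwarz,

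$$\Big|\int X\,d\mathbb P\Big|\le\|\mathbb P-\mathbb Q'\|_1^{1/2}\Big(\int X^2\,d(\mathbb P+\mathbb Q')\Big)^{1/2}\le e^{O(\Lambda)}\eta\,|f|.\qquad∎$$

### A.3 Removing the Remote Past

The identities in Lemma 1 involve the unknown posterior of $x_0$. The next lemma absorbs that posterior into a change of coefficients.

**Lemma 2.** *There is a constant $\kappa>0$ such that $|\mathcal T_\theta F|\le e^{O(\Lambda)}\eta^\kappa|F|$ on a subspace of $\mathcal P^H$ of dimension at least $\frac12\dim\mathcal P$.*

*Proof.* Choose $\tau>0$ with $Q_h\succeq\tau I$ for all $h$. Let $\nu_h$ be the sub-probability density of $x_0$ on the event $\{s_1=h\}$. Splitting off part of the process noise gives $\nu_h=\mathcal N(0,\tau I)*\nu_h'$, where $\sum_h\nu_h'$ is a uniformly sub-Gaussian probability measure.

Fix $f\in\mathcal Z$ and $|\alpha|\le K$. Define

$$\Phi_{h,\beta}(\xi)=\mathbb E[v^\alpha f_\beta\mid x_0=\xi,\ s_1=h],\qquad \psi=\sum_{h,\beta}(\xi-\partial_\xi)^\beta\big(\nu_h\Phi_{h,\beta}\big).$$

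*The value $\psi(0)$ is small.* Let $\varphi$ be the standard Gaussian density. Integration by parts gives $u_i(\varphi*g)(u)=\big(\varphi*(\xi_i-\partial_i)g\big)(u)$. Given $(x_0,s_1)$, the observation $u\sim\mathcal N(x_0,I)$ is independent of $(v,w)$. Hence

$$\int\chi(u)\,(\varphi*\psi)(u)\,du=\mathbb E[\chi(u)v^\alpha f].$$

Lemma 1 therefore bounds $\|\varphi*\psi\|_1$, and the Fourier transform satisfies

$$|\hat\psi(\lambda)|\le e^{O(\Lambda)}\eta\,|f|\,e^{|\lambda|^2/2}.\tag{6}$$

Also, $\psi$ is a linear combination of terms $\partial^{\beta'}(\xi^{\beta''}\nu_h)$ with $|\beta'|,|\beta''|=O(K)$. The absolute coefficients sum to at most $e^{O(\Lambda)}|f|$. We have $\hat\nu_h=e^{-\tau|\lambda|^2/2}\hat\nu_h'$, and the derivatives of $\hat\nu_h'$ of order $O(K)$ are bounded by moderate moments. Thus

$$|\hat\psi(\lambda)|\le e^{O(\Lambda)}|f|\,e^{-\tau|\lambda|^2/4}.\tag{7}$$

Take the geometric mean of (6) and (7) with weights $\kappa=\tau/(4+2\tau)$ and $1-\kappa$. The Gaussian factor becomes $e^{-\tau|\lambda|^2/8}$. Fourier inversion gives

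$$|\psi(0)|\le e^{O(\Lambda)}\eta^\kappa|f|.\tag{8}$$

*The value $\psi(0)$ is an entry of $\mathcal T_\theta F$.* Put $\omega_h(\xi)=e^{-\xi\cdot\xi/2}\nu_h(\xi)$. As operators, $\xi_i-\partial_i=-e^{\xi\cdot\xi/2}\,\partial_i\,e^{-\xi\cdot\xi/2}$, so

$$\psi(0)=\sum_{h,\beta}(-\partial)^\beta(\omega_h\Phi_{h,\beta})(0).$$

By Leibniz' rule this equals $(\mathcal T_\theta F)_\alpha$, where

$$F_h=\omega_h(\partial_u)\big[f(-u,v,w)\big]\in\mathcal P.$$

Here $\omega_h(\partial_u)$ is the Taylor series of $\omega_h$ at zero, applied as a differential operator. The map $f\mapsto F$ is linear and does not depend on $\alpha$.

*This map has a moderate inverse.* Each $\omega_h$ is entire and bounded by a constant on the complex unit polydisc. Tightness of $\sum_h\nu_h'$ gives $\omega_h(0)\ge c$ for some $h$. For that $h$, the function $1/\omega_h$ is bounded by a constant on a polydisc of constant radius. Its Taylor coefficients of order at most $j$ are therefore $e^{O(j)}$.

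The operator $(1/\omega_h)(\partial_u)$ recovers $f(-u,v,w)$ from $F_h$ and has norm $j^{O(j)}$ on $\mathcal P$. Hence $|f|\le e^{O(\Lambda)}|F|$. Together with (8), this proves the lemma on the image of $\mathcal Z$. ∎

### A.4 The Moment Matrix Is Injective for the Explicit Systems

Let $\operatorname{ord}$ denote the 2-adic valuation on $\mathbb Q$.

**Lemma 3.** *For each of finitely many coordinates, take rationals $c_0,\dots,c_{B-1}$ with $\operatorname{ord}c_0<\dots<\operatorname{ord}c_{B-1}<V$, and form their $2^B$ subset sums. Form the product grid of these sets. Perturb each coordinate of each grid point by any rational of valuation at least $V$. Then no nonzero real polynomial of degree below $2^B$ in each variable vanishes at all the perturbed points.*

*Proof.* First consider one coordinate. For $0\le m<2^B$ with binary digits $m_i$, put $z_m=\sum_im_ic_i$ and

$$N_m(z)=\prod_{0\le l<m}\frac{z-z_l}{z_m-z_l}.$$

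Write $o_i=\operatorname{ord}c_i$ and $o_B=V$. Let $z$ be a perturbation of $z_{m'}$. If $l\ne m'$, then $\operatorname{ord}(z-z_l)=o_i$, where $i$ is the lowest digit in which $l$ and $m'$ differ. If $l=m'$, the valuation is at least $o_B$. Therefore

$$\operatorname{ord}\prod_{l<m}(z-z_l)\ge m\,o_0+\sum_{i=1}^B(o_i-o_{i-1})\,\#\{l<m:\ l\equiv m'\bmod 2^i\},$$

with equality when $m'\ge m$.

Each count is at least $\lfloor m/2^i\rfloor$. All counts equal this value when $m'=m$, which is also the case of the denominator of $N_m$. The count for $i=B$ is strictly larger when $m'<m$. So $\operatorname{ord}N_m(z)$ is always nonnegative, is zero for $m'=m$, and is positive for $m'<m$.

Now evaluate the products of the $N_m$, one factor per coordinate, at the perturbed grid. Modulo 2, the resulting square matrix is triangular with unit diagonal. Its determinant is therefore nonzero. These products form a basis of the polynomials in question, which proves the lemma. ∎

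**Lemma 4.** *For system (4) and all large $k$, the matrix $\mathcal T_\theta$ is injective.*

*Proof.* Replace $x_t,y_t$ by $\Pi^{-t}x_t,\Pi^{-t}y_t$. This only permutes the rows and columns of $\mathcal T_\theta$. The dynamics become

$$x_t\sim\mathcal N(ax_{t-1}+s_te_{i(t)},\,2I),\qquad a=\tfrac23,$$

where $i(t)$ cycles through the $D$ coordinates. Suppose that $\mathcal T_\theta F=0$.

**Separating the mode paths.** Given $x_0=\xi$ and $s=(s_1,\dots,s_\ell)$, we have $v\sim\mathcal N(J\xi+Us,\Sigma)$ for fixed matrices $J$, $U$ and $\Sigma\succ0$. The matrix $U$ has full column rank, because $s_t$ first affects the mean at time $t$. Put $\mu(s)=-J^\top\Sigma^{-1}Us$ and

$$g_s(v)=\sum_\beta\partial_\xi^\beta\Big[e^{\xi\cdot\mu(s)+\xi^\top J^\top\Sigma^{-1}(v-J\xi/2)}\ \mathbb E\big(F_{s_1,\beta}(v,w)\mid v,\xi,s\big)\Big]_{\xi=0}.$$

This is a polynomial of degree at most $j+k$. With $p_s=\prod_{t<\ell}P_{s_ts_{t+1}}>0$, our assumption says that $\sum_sp_s\,g_s(v)\,\mathcal N(v;Us,\Sigma)$ has vanishing moments up to order $K$.

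The Laplace transform of this function, divided by $e^{z^\top\Sigma z/2}$, is

$$\Psi(z)=\sum_sp_s\,\tilde g_s(z)\,e^{z\cdot Us},\qquad \tilde g_s(z)=\int g_s(v)\,\mathcal N(v;\,Us+\Sigma z,\,\Sigma)\,dv.$$

So the Taylor coefficients of $\Psi$ vanish up to order $K$. Choose linear coordinates whose first $\ell$ entries are $U^\top z$. Then $\Psi$ lies in the $\ell D$-fold tensor power of

$$\operatorname{span}\{z^ie^{hz}:\ 0\le i\le j+k,\ 0\le h<H\}.$$

This span is the solution space of a constant-coefficient differential equation of order $H(j+k+1)$. Its members are determined by their first $H(j+k+1)$ Taylor coefficients. Since $K\ge\ell DH(j+k+1)$, it follows that $\Psi=0$.

Distinct exponentials are linearly independent over the polynomials, so every $\tilde g_s$ is zero. Gaussian smoothing preserves the top-degree part of a polynomial, so every $g_s$ is zero.

**Reducing to one polynomial.** Fix $h$, and consider only paths with $s_1=h$ and $s_\ell=0$. Given $(v,\xi,s)$, the state $x_\ell$ is Gaussian with fixed covariance and a mean that is linear in $(v,\xi,s)$. Thus

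$$w=\zeta(s)+(\text{a linear function of }v,\xi)+(\text{noise with a fixed law}),$$

where $\zeta$ is linear. It follows that $g_s(v)=G(\mu(s),\zeta(s),v)$ for a single polynomial $G$.

A term $u^\beta w^{\beta'}g(v)$ of $F_h$ contributes $\mu^\beta\zeta^{\beta'}g(v)$ to $G$, plus terms of lower total degree in $(\mu,\zeta)$. Hence $G=0$ implies $F_h=0$, and $G$ has degree at most $j+k<2^B$ in $(\mu,\zeta)$. It remains to show that no nonzero polynomial of this degree vanishes at all the points $(\mu(s),\zeta(s))\in\mathbb Q^{2D}$.

**Finding a grid.** The $D$ coordinates are independent given $(\xi,s)$. Fix a coordinate $i$. Let $Y\in\mathbb R^\ell$ be its observations, and let $\sigma_t=s_t\mathbf 1\{i(t)=i\}$. Let $S$ be the $\ell\times\ell$ matrix with $1$ on the diagonal and $-a$ just below it. Then

$$SY\sim\mathcal N(a\xi_ie_1+\sigma,\ \Omega),\qquad\Omega=2I+SS^\top.$$

The observation noise has posterior mean $S^\top\Omega^{-1}(SY-a\xi_ie_1-\sigma)$. Since $Se_\ell=e_\ell$, we obtain

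$$\mu_i(s)=-a\,e_1^\top\Omega^{-1}\sigma,\qquad\zeta_i(s)=a\,e_\ell^\top\Omega^{-1}\sigma.$$

The matrix $\Omega$ is tridiagonal with off-diagonal entries $-a$. Since $\operatorname{ord}a=1$, it is congruent to $I$ modulo 2, and all its principal minors have valuation zero. Cramer's rule gives

$$(\Omega^{-1})_{1t}=a^{t-1}\frac{\det\Omega_{t+1:\ell}}{\det\Omega},\qquad(\Omega^{-1})_{\ell t}=a^{\ell-t}\frac{\det\Omega_{1:t-1}}{\det\Omega},$$

where the subscripts denote principal blocks. So the coefficient of $s_t$ has valuation $t$ in $\mu_{i(t)}$ and valuation $\ell+1-t$ in $\zeta_{i(t)}$. It is zero in the other coordinates.

Let $s_2,\dots,s_{\ell-1}$ range over $\{0,1\}$. Assign the bit $s_t$ to $\mu_{i(t)}$ if $t\le DB+1$, and to $\zeta_{i(t)}$ otherwise. Each of the $2D$ coordinates receives $B$ bits, whose coefficients have distinct valuations at most $DB+1$. All other bits contribute to that coordinate with valuation at least $DB+2$. The fixed value of $s_1$ only translates the points.

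Lemma 3 with $V=DB+2$ gives $G(\cdot,\cdot,v)=0$ for every $v$. Therefore $F_h=0$ for every $h$. ∎

### A.5 Completing the Proofs

Let $r=H\dim\mathcal P$ be the number of columns of $\mathcal T_\theta$. Fix one system (4). By Lemma 4, some $r\times r$ minor $\Delta_k(\theta)$ is nonzero at that system. By Section A.1, $\Delta_k$ is an integer polynomial of degree $O(r\Lambda)$, and $|\Delta_k|\le e^{O(r\Lambda)}$ on bounded sets.

**The minor is rarely small.** Let $\theta$ be uniform on a cube $[-W,W]^{\dim\theta}$ with $W\ge3$. Every nonzero integer polynomial $\Delta$ satisfies

$$\mathbb E_\theta\log|\Delta(\theta)|\ge0.\tag{9}$$

To see this, factor $\Delta$ in its last variable. For any complex $z$, the average of $\log|x-z|$ over $x\in[-W,W]$ is at least $\log W-1\ge0$. So the average of $\log|\Delta|$ is at least that of its leading coefficient. Induction on the number of variables ends at a nonzero integer.

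For a suitable constant $c$, the variable $cr\Lambda-\log|\Delta_k|$ is nonnegative on the cube, and by (9) its mean is at most $cr\Lambda$. Markov's inequality gives

$$|\Delta_k(\theta)|\ge e^{-r\Lambda\log^2k}\tag{10}$$

outside a set of probability $O(1/\log^2k)$. These probabilities are summable over powers of two. Apply the Borel–Cantelli lemma and let $W$ run through the integers. For almost every $\theta$, (10) then holds for all large $k$.

At the chosen system (4), all parameters are rational. There $\Delta_k$ is a nonzero rational with denominator $e^{O(r\Lambda)}$, so

$$|\Delta_k|\ge e^{-O(r\Lambda)}.\tag{11}$$

**An accurate model makes the minor small.** We may assume $\eta\le1$. By the Cauchy–Binet formula, $|\Delta_k(\theta)|$ is at most the product of the $r$ singular values of $\mathcal T_\theta$. All of them are moderate. By Lemma 2 and the min–max principle, at least $r/(2H)$ of them are at most $e^{O(\Lambda)}\eta^\kappa$. Hence

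$$|\Delta_k(\theta)|\le e^{O(r\Lambda)}\,\eta^{\kappa r/(2H)}.$$

Comparing with (10) gives

$$\varepsilon+e^{-ck^2}\ge\exp\big(-O(k\log^5k)\big).$$

The term $e^{-ck^2}$ is negligible for large $k$. The constants do not depend on $q$ or on $t\ge\ell+2$, and $k=O(M^{1/D})$. This proves Proposition 1. Using (11) in place of (10) proves Proposition 3. ∎

## B Gaussian HMMs Approximate Stable SLDSs

We prove Proposition 2, in the original time index and with general $C$, $d$ and $R$.

**The lattice.** Given $(s_{1:T},y_{1:T})$, the path $x_{1:T}$ is Gaussian. Its precision matrix has quadratic form

$$\sum_t\Big[(x_t-A_{s_t}x_{t-1})^\top Q_{s_t}^{-1}(x_t-A_{s_t}x_{t-1})+x_t^\top C^\top R^{-1}Cx_t\Big].$$

Its covariance is therefore at least $\sigma^2I$, for a constant $\sigma>0$ independent of $T$ and of the modes. Shrink $\sigma$ so that also $Q_h\succeq\sigma^2I$ for all $h$.

Let $\rho$ be large and $\delta=e^{-\sigma^2\rho^2}$. By Poisson summation, for every real $a$,

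$$\vartheta(a):=\frac1\rho\sum_{z\in\mathbb Z/\rho}\mathcal N(z;a,\sigma^2)=\sum_{m\in\mathbb Z}e^{2\pi im\rho a-2\pi^2\sigma^2\rho^2m^2}\in[e^{-\delta},e^{\delta}].\tag{12}$$

Put $\mathbb L=\mathbb Z^D/\rho$ and $\mathbb B=\{z\in\mathbb L:|z|\le\rho\}$. A Gaussian with covariance $Q_h$ is a location mixture of Gaussians with covariance $\sigma^2I$. Thus, for all $a\in\mathbb R^D$,

$$\rho^{-D}\sum_{z\in\mathbb L}\mathcal N(z;a,Q_h)\le e^{D\delta}.\tag{13}$$

**The model.** Let $g$ be the probability distribution on $\mathbb L$ proportional to $e^{-|z|^2}$. Define a law $q(s,z,y)$ with the true mode chain, with $z_0=0$, and with the following steps.

- If $z_{t-1}\in\mathbb B$, each $z_t\in\mathbb B$ has probability $e^{-(D+1)\delta}\rho^{-D}\mathcal N(z_t;A_{s_t}z_{t-1}+b_{s_t},Q_{s_t})$. The remaining mass is at least $1-e^{-\delta}$ by (13), and is spread over $\mathbb L\setminus\mathbb B$ in proportion to $g$.
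- If $z_{t-1}\notin\mathbb B$, then $z_t\sim g$.
- The observation has law $\mathcal N(Cz_t+d,R)$ if $z_t\in\mathbb B$, and $\mathcal N(d,R)$ otherwise.

All points outside $\mathbb B$ have the same emissions and outgoing transitions, so they can be merged. The marginal $q(y)$ is therefore a Gaussian HMM with $H(|\mathbb B|+1)=O(\rho^{2D})$ states.

**Rounding the true path.** Given $(s,y)$, write $x_{1:T}=Z+\sigma X$. Here $Z$ is Gaussian and $X$ is an independent standard Gaussian vector in $\mathbb R^{DT}$. Given $Z$, draw the coordinates $z_i\in\mathbb Z/\rho$ independently, with probabilities $\mathcal N(z_i;Z_i,\sigma^2)/(\rho\,\vartheta(Z_i))$.

Let $\tilde p(s,z,y)$ be the resulting law. Its $y$-marginal is the SLDS. Averaging over $Z$ and using (12),

$$\tilde p(s,z,y)\le e^{DT\delta}\rho^{-DT}\,p(s,\,x=z,\,y).\tag{14}$$

Moreover,

$$\mathbb E\big[e^{\lambda(z_i-Z_i)}\mid Z\big]=e^{\lambda^2\sigma^2/2}\,\frac{\vartheta(Z_i+\lambda\sigma^2)}{\vartheta(Z_i)}\le e^{2\delta+\lambda^2\sigma^2/2}.$$

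Together with (1), this shows that $z_t$ and $y_t$ are sub-Gaussian under $\tilde p$, uniformly in $t$, $T$ and large $\rho$.

**The loss.** By data processing and (14),

$$\mathrm{KL}\big(p(y)\,\|\,q(y)\big)\le\mathrm{KL}(\tilde p\,\|\,q)\le DT\delta+\sum_{t=1}^T\mathbb E_{\tilde p}\log\frac{\rho^{-D}\,\mathcal N(z_t;A_{s_t}z_{t-1}+b_{s_t},Q_{s_t})\,\mathcal N(y_t;Cz_t+d,R)}{q(z_t\mid s_t,z_{t-1})\,q(y_t\mid z_t)}.$$

If $z_{t-1}$ and $z_t$ both lie in $\mathbb B$, the logarithm equals $(D+1)\delta$. Otherwise the numerator is bounded and $q(z_t\mid s_t,z_{t-1})\ge(1-e^{-\delta})g(z_t)$, so the logarithm is at most $O(\rho^2+|z_t|^2+|y_t|^2)$. This second case has probability $O(e^{-c\rho^2})$.

Cauchy–Schwarz now gives $\mathcal E(q)=O(e^{-c'\rho^2})$. Taking $\rho$ to be a small constant times $M^{1/(2D)}$ proves the bound for large $M$. The remaining values of $M$ are absorbed into the constant, because an i.i.d. Gaussian model has finite loss. ∎
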